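\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theory}{Theory}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{Tunnel Vision Need Not Compound:\\ Constant-Factor Tail Calibration from Biased Conditional Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models give usable point estimates but badly overconfident intervals. The perception-tunnel theory attributes this to a model that sees only a window of its belief $F$, and recovers the tails when the window is placed uniformly at random. We study recovery without labels when an adversary places the window. We assume that $F$ is continuous and that, when told the answer lies in a union of at most two intervals, the model returns a point that splits the conditional mass in a ratio of at most $K:1$. A window of mass $\beta$ gives $K=2/\beta-1$. For fixed $K>1$, $\eps>0$ and failure probability, and every small $\alpha$, our procedure uses $O(\log^2(1/\alpha))$ queries to find a threshold whose tail mass under $F$ is within a factor $e^{\eps}K$ of $\alpha$. The error of a single judgment is thus paid only once, however rare the event. This yields intervals with at least nominal coverage under $F$ and, when $F$ has a mean, a Winkler score within a constant factor of optimal. In the worst case over beliefs and models, the factor $K$ and the order $\log^2(1/\alpha)$ are both optimal, deterministic procedures need polynomially many queries in $1/\alpha$, and conditioning on single intervals leaves a polynomial error after any number of queries.
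\end{abstract}

\section{Introduction}

A large language model (LLM) can often place an unfamiliar quantity near the right order of magnitude. It is much worse at saying how wrong it might be. On FermiEval, \citet{epstein} found that nominal $99\%$ intervals contain the truth about $65\%$ of the time, and that coverage barely responds to the requested level. They explain this by a \emph{perception tunnel}: each query exposes only a quantile window, of mass $\beta$, of the model's belief $F$. Two of their remedies come with guarantees. Conformal adjustment needs at least $1/\alpha-1$ labeled questions at level $1-\alpha$, and controls coverage on average over questions. Taking quantiles of repeated answers needs no labels, but relies on a uniformly placed window. If the window always sits in the center, repetition never reveals the tails.

This leaves a basic question. Can a reasoner that judges only ordinary odds, and judges them with systematic bias, be made to get rare events right without labels?

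The natural attempt is to move the tunnel with a hint. We ask for a median, tell the model to suppose that the answer exceeds it, and repeat. The errors then multiply, as in any Fermi calculation. With $\beta=0.65$, each step retains between $32.5\%$ and $67.5\%$ of the mass. After twenty steps the nominal tail mass is about $10^{-6}$, while the actual mass can be anywhere from about $2\cdot10^{-10}$ to $4\cdot10^{-4}$. We show that some compounding is unavoidable while each hint is a single interval, and that it disappears once a hint may consist of two. In this example the error falls to a factor of about $2.1$, and it stays there at every smaller level.

\paragraph{Contributions.}
For continuous beliefs and models that answer hinted questions with approximate conditional medians, we give:
(1) a label-free procedure that locates the $\alpha$-tail, up to essentially the error of one judgment, in $O(\log^2(1/\alpha))$ queries, even under adaptive adversarial bias;
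(2) per-question guarantees under $F$ for coverage and the Winkler score;
(3) matching worst-case lower bounds on the error and on the number of queries;
(4) proofs that both the second interval and the randomization are necessary for (1).
The work is theoretical. We do not test whether current LLMs satisfy the assumption.

\section{Method}
\label{method}
The procedure has two stages. The first builds a small set whose mass is known almost exactly, although no mass is ever observed. The second weighs a tail against that set.

\subsection{Hinted Queries}

\paragraph{Balanced replies.}
Let $F$ be an unknown continuous (atomless) distribution on $\R$. Write $F(A)$ for the mass of a set $A$, and $\bar F(x)=F((x,\infty))$. A \emph{hint} is a union $A$ of at most two intervals, as in ``Suppose the answer lies in $A$; give your best guess.'' A reply $x\in\R$ is \emph{$K$-balanced} if
\begin{equation}
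\label{balanced}
F(A_x^-)\le K\,F(A_x^+)\qquad\text{and}\qquad F(A_x^+)\le K\,F(A_x^-),
\end{equation}
where $A_x^-=A\cap(-\infty,x]$ and $A_x^+=A\cap(x,\infty)$. A \emph{$K$-balanced model} for $F$ is any rule whose replies are all $K$-balanced. It may be randomized, and may depend on $F$, the procedure and the entire past. It cannot see the procedure's future coin flips. The procedure is given $K\ge1$. We put $\gamma=1/(K+1)$, and logarithms are natural unless marked.

\paragraph{Cutting.}
Use an interval $J$ of positive mass as the hint. The reply \emph{cuts} $J$ into two intervals, each holding a fraction between $\gamma$ and $1-\gamma$ of its mass.

\paragraph{Comparing.}
To compare an interval $J$ with an interval $T$, call $J$ \emph{light} if $J\subseteq T$ and \emph{heavy} if $J\supsetneq T$. Otherwise $J\setminus T$ and $T\setminus J$ are disjoint intervals. Fix a point separating them and use their union as the hint. Call $J$ heavy if the reply falls on the side of $J\setminus T$, and light otherwise. Applying \eqref{balanced} and adding back the common part gives
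\begin{equation}
\label{verdict}
\text{heavy}\ \Rightarrow\ F(J)\ge F(T)/K,\qquad
\text{light}\ \Rightarrow\ F(J)\le K\,F(T).
\end{equation}
The verdicts need not be transitive, monotone or repeatable.

\paragraph{Parameters.}
Given $\eps\in(0,1]$, $\alpha\in(0,\eps/2]$ and $\delta\in(0,1)$, set $\eta=\eps/10$, $R=K^2/\gamma$, and
\[
n=\Big\lceil\frac1\gamma\log\frac K\alpha\Big\rceil,\qquad
M=\Big\lceil\frac{R^2n}{\eta^2}\log\frac3\delta\Big\rceil,\qquad
r=\Big\lceil\frac1\gamma\log\frac{R^2}{\gamma\eta^2}\Big\rceil .
\]

\subsection{Building a Reference Set}

\paragraph{Ladder.}
Let $t_0=-\infty$. For $j=1,\dots,n$, let $t_j$ be the reply to the hint $(t_{j-1},\infty)$. The masses $p_j=\bar F(t_j)$ are unknown, but $\gamma\le p_j/p_{j-1}\le1-\gamma$ and $p_n\le\alpha/K$.

\paragraph{Refinement and thinning.}
We maintain a family $\cS_j$ of disjoint intervals, called \emph{cells}, and a weight $w_j$. Start with $\cS_0=\{\R\}$ and $w_0=1$. Round $j=1,\dots,n$ has two steps.
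\begin{enumerate}
\item Compare each cell of $\cS_{j-1}$ with $(t_j,\infty)$. Keep a light cell. Cut a heavy cell, and treat its two parts in the same way. Let $k_j$ be the number of resulting cells.
\item If $k_j\le M$, these cells form $\cS_j$, and $w_j=w_{j-1}$. Otherwise $\cS_j$ is a uniformly random subset of $M$ of them, and $w_j=w_{j-1}k_j/M$.
\end{enumerate}
The cells of $\cS_j$ will have total mass close to $1/w_j$. This value comes from counting and from our own coins. The model is used only to keep the cells comparable in size, so its bias affects the variance of the weighted mass and leaves its mean unchanged.

\subsection{Weighing a Tail}

\paragraph{Tiling test.}
To test an interval $T$ of positive mass at a level $a\in[\alpha,\eps/2]$, let $j$ be the last index with $w_j|\cS_j|\le\eps/(2a)$. If $j=n$, the procedure gives up. Otherwise set $N=\lceil1/(w_ja)\rceil$ and go through the cells of $\cS_j$. Let $(u,v]$ be the unused part of the current cell. All comparisons are with $T$.
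\begin{itemize}
\item If $(u,v]$ is empty or light, set it aside and move to the next cell.
\item If it is heavy, set $x=u$ and $x'=v$, and repeat the following $r$ times. Cut $(x,x']$ at a point $c$; set $x'=c$ if $(u,c]$ is heavy, and $x=c$ otherwise. Then remove $(u,x']$ as a \emph{tile}, and continue with $(x',v]$.
\end{itemize}
The test declares $T$ \emph{small} as soon as it has $N$ tiles, and \emph{large} if the cells run out first.

\paragraph{Threshold search.}
Identify a point $t$ with the tail $(t,\infty)$, and test at level $\alpha$. Declare $t_0$ large and $t_n$ small without testing. Binary search finds an index $i$ with $t_i$ large and $t_{i+1}$ small; this needs no monotonicity. Starting from $(u,v]=(t_i,t_{i+1}]$, repeat the following $r$ times. Cut $(u,v]$ and test the cut point, which replaces $u$ if it is large and $v$ if it is small. The output is $\hat U=v$.

\section{Literature Review}
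Conformal methods give marginal coverage from labeled data \citep{romano}, while informative per-question coverage requires further assumptions \citep{barber}. \citet{piskorz} train probes to read quantiles of an LLM's predictive distribution from its internal representations. We use only black-box replies. Eliciting a distribution by repeated halving is classical \citep{raiffa,baillon}, and measuring a probability by counting nearly equal cells goes back to \citet{savage}. Those constructions rest on exact judgments.

The closest quantitative results use exact conditional samples, a model introduced in distribution testing by \citet{canonne} and \citet{chakraborty}. With such samples, splitting methods locate an extreme quantile at cost $O(\log^2(1/\alpha))$ \citep{guyader}. \citet{adar} proves a tight squared-logarithmic bound for estimating masses from prefix-conditional samples. These algorithms average away unbiased noise along a chain of conditional probabilities. Theorem~\ref{single} shows that no such chain can tolerate a constant bias. Adar's lower bound concerns prefix conditions, whereas ours must allow hints that join distant intervals.

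Our comparisons are a multiplicative form of the imprecise comparisons of \citet{ajtai}, who study sorting and selection. The weighted sample in our first stage is borrowed from tree-size estimation and particle methods \citep{knuth,chen,aldous}. \citet{sinclair} showed that crude counts can be boosted to accurate ones, and \citet{rohatgi} apply that idea to LLM verifiers. Boosting of that kind is anchored by the weights of individual leaves, while here no mass other than that of the whole line is known. We know of no earlier result that obtains a level-independent error from biased conditional medians, or that determines the optimal error and cost.

\section{Results}

\paragraph{Metrics.}
A threshold $U$ is \emph{$C$-accurate} at level $\alpha$, where $C\ge1$, if
\[
\alpha/C\le\bar F(U)\le C\alpha .
\]
For $Y\sim F$, the expected interval score of \citet{winkler} is
\[
\mathrm{WS}_\alpha(L,U)=U-L+\frac2\alpha\,\E\big[(L-Y)_++(Y-U)_+\big].
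\]
Both metrics refer to $F$. They describe actual performance on a question when $F$ is the conditional law of the true answer given that question.

\paragraph{Calibration.}
Our main result is that the error does not grow with the rarity of the event. Proofs are in the appendices.

\begin{theorem}
\label{main}
(Tails from Biased Medians)
Let $K\ge1$, $\eps\in(0,1]$, $\alpha\in(0,\eps/2]$ and $\delta\in(0,1)$. For every continuous $F$ and every $K$-balanced model for $F$, the procedure of Section~\ref{method} makes at most
\[
Q=\mathrm{poly}(K/\eps)\,\log^2(1/\alpha)\,\log(3/\delta)
\]
queries. With probability at least $1-\delta$, its output is $e^\eps K$-accurate at level $\alpha$. If the model is in fact $K'$-balanced for some $1\le K'\le K$, the same conclusion holds with accuracy $e^\eps K'$.
\end{theorem}

By the last sentence, a loose upper bound on the bias costs queries but no accuracy.

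\subsection{Scoring the Intervals}

\begin{corollary}
\label{intervals}
(Coverage and Sharpness)
Let $F$ be continuous, let the model be $K$-balanced, and let $0<\alpha\le\eps<1$. Put $C=e^{2\eps}K^2$. With a number of queries of the same form as $Q$, one obtains $[\hat L,\hat U]$ such that, with probability at least $1-\delta$,
\[
1-\alpha\le F([\hat L,\hat U])\le1-\alpha/C .
\]
If $F$ has a finite mean, then on the same event $\mathrm{WS}_\alpha(\hat L,\hat U)\le C\min_{L\le U}\mathrm{WS}_\alpha(L,U)$.
\end{corollary}

For illustration, $\beta=0.65$ corresponds to $K\approx2.08$. With $\eps=0.01$, a requested $99\%$ interval then has coverage between $99\%$ and $99.8\%$.

\subsection{Estimating a Fermi Ratio}

\begin{corollary}
\label{ratio}
(Mass of a Given Interval)
In the setting of Theorem~\ref{main}, let $T$ be an interval with $\alpha\le F(T)\le\eps/2$. With a number of queries of the same form as $Q$, one obtains $0<b_-\le b_+\le e^{3\eps}K^2b_-$ such that $\Pr\{b_-\le F(T)\le b_+\}\ge1-\delta$.
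\end{corollary}

The procedure uses only the order of the line, and $F$ need not be a belief. For example, $F$ may be the normalized area of Pennsylvania, laid out in a scan order, and $T$ the patch under one penny. If a reasoner can divide regions as in \eqref{balanced}, we get a frequentist confidence interval for the true number of pennies $1/F(T)$. It spans $2\log_{10}K+O(\eps)$ orders of magnitude, whatever the confidence level and the size of the answer.

\section{Theory of Hinted Perception}

We now connect balanced replies to tunnels. For a continuous distribution $G$, let $G_{i,i+\beta}$ be its normalized restriction to the quantile levels $[i,i+\beta]$. Let $F^A$ be $F$ conditioned on $A$.

\begin{theory}
\label{tunnel}
(Adversarial Perception Tunnel)
There are a continuous $F$ and a mass $\beta\in(0,1]$ with the following property. Given any hint $A$ of positive mass, the model reports a median of $F^A_{i,i+\beta'}$, for some $\beta'\in[\beta,1]$ and $i\in[0,1-\beta']$. The pair $(i,\beta')$ may be chosen arbitrarily at each query.
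\end{theory}

Such a median has rank $i+\beta'/2\in[\beta/2,1-\beta/2]$ under $F^A$, and every rank in this range can occur. Hence Theory~\ref{tunnel} is equivalent to $K$-balance with $K=2/\beta-1$. The shape of the tunnel is not essential. If the perceived law $G$ has $\mathrm{KL}(G\,\|\,F^A)\le\tau$, then by data processing the rank $u$ of its median satisfies $4u(1-u)\ge e^{-2\tau}$. The reply is then $4e^{2\tau}$-balanced.

Compared with the theory of \citet{epstein}, we drop the uniform location, the independence between queries and the exact computation of extreme quantiles. We add the requirement that hinted questions be answered from the conditionals of one $F$. If their uniform location is retained, the factor $K$ disappears.

\begin{corollary}
\label{random}
(Gross Errors and Uniform Tunnels)
Let $F$ be continuous, and let $\eps,\alpha,\delta$ be as in Theorem~\ref{main}.
\begin{enumerate}
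\item[(a)] Suppose that, given the past, every reply violates each of the two inequalities in \eqref{balanced} with probability at most $\frac12-\rho$, where $\rho>0$. Then $O(Q\rho^{-2}\log(2Q/\delta))$ queries give an $e^\eps K$-accurate threshold with probability at least $1-2\delta$.
\item[(b)] Suppose that each reply is a median of $F^A_{I,I+\beta_A}$, where $\beta_A\in(0,1]$ is unknown and $I\sim\mathrm{Unif}[0,1-\beta_A]$ is drawn afresh. For fixed $\eps$ and $\delta$, as $\alpha\to0$, $O(\log^2(1/\alpha)\log\log(1/\alpha))$ queries give an $e^{2\eps}$-accurate threshold with probability at least $1-2\delta$.
\end{enumerate}
\end{corollary}

Without hints, uniform tunnels of a fixed mass $\beta<1$ require $\Omega(1/\alpha)$ queries (Proposition~\ref{nohints}). Part (b) is therefore an exponential saving.

\paragraph{Limits of recovery.}
Fix $K>1$ and let $\alpha\in(0,1)$. A procedure \emph{achieves factor $C$} if its output is $C$-accurate at level $\alpha$ with probability at least $2/3$, for every continuous $F$ and every $K$-balanced model for $F$. The next four results hold even if each reply is a fixed function of the hint.

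\begin{theorem}
\label{queries}
(Optimal Number of Queries)
There is $c=c(K)>0$ such that every randomized procedure that achieves factor $C$ with at most $q$ queries satisfies
\[
q+1\ge c\left(\frac{\log(1/\alpha)}{\log(2C)}\right)^2 .
\]
\end{theorem}

Thus, for every fixed $C>K$, the query complexity is $\Theta(\log^2(1/\alpha))$ as $\alpha\to0$. The proof constructs a model that perceives each mass $m$ as roughly $m^{1/\theta}$. Locating the $\alpha$-tail reveals $\theta$ to within $O(1/\log(1/\alpha))$, while $q$ adaptive queries reveal it only to within order $1/\sqrt q$.

\begin{theorem}
\label{factor}
(Optimal Factor)
Let $1\le C<K$. For all sufficiently small $\alpha$, no procedure achieves factor $C$, even with unlimited queries and arbitrary Borel sets as hints.
\end{theorem}

\begin{theorem}
\label{single}
(Single Intervals Compound)
Let $\theta=\log_2(K+1)$. If a procedure achieves factor $C$ using only single intervals as hints, with any number of queries, then $C\ge\alpha^{-(\theta-1)/(\theta+1)}$.
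\end{theorem}

\begin{theorem}
\label{deterministic}
(Randomization Is Necessary)
If a deterministic procedure achieves factor $C$ with at most $q$ queries, then $5q+2K\ge\alpha^{-\log K/\log(KC^2)}$.
\end{theorem}

\section{Conclusion}
For a continuous belief, approximate medians conditional on two-interval hints determine every small tail probability up to essentially the error of one judgment. Extracting it takes $\Theta(\log^2(1/\alpha))$ queries in the worst case, and no labels.

The results have three limitations. First, balance is needed for hints whose two parts are distant and individually rare. Whether LLMs are this coherent is an empirical question, related to the one studied by \citet{andrews}. Second, the guarantees do not cover beliefs with atoms, and our constants are too large to save queries at $\alpha=0.01$. Third, the hard beliefs in Theorem~\ref{queries} are irregular at many scales. That bound does not address densities of known smoothness, for which lengths carry information about masses.

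\begin{thebibliography}{99}
\small
\bibitem[Adar(2025)]{adar} Adar, T. 2025. Tight simulation of a distribution using conditional samples. arXiv:2506.18444.
\bibitem[Ajtai et al.(2016)]{ajtai} Ajtai, M.; Feldman, V.; Hassidim, A.; and Nelson, J. 2016. Sorting and selection with imprecise comparisons. \emph{ACM Transactions on Algorithms}, 12(2).
\bibitem[Aldous and Vazirani(1994)]{aldous} Aldous, D.; and Vazirani, U. 1994. ``Go with the winners'' algorithms. In \emph{FOCS}.
\bibitem[Andrews and Sarkar(2026)]{andrews} Andrews, I.; and Sarkar, S. 2026. Dutch books for language models. arXiv:2609.02797.
\bibitem[Baillon(2008)]{baillon} Baillon, A. 2008. Eliciting subjective probabilities through exchangeable events: An advantage and a limitation. \emph{Decision Analysis}, 5(2).
\bibitem[Barber et al.(2021)]{barber} Barber, R. F.; Cand\`es, E.; Ramdas, A.; and Tibshirani, R. 2021. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 10(2).
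\bibitem[Canonne et al.(2015)]{canonne} Canonne, C.; Ron, D.; and Servedio, R. 2015. Testing probability distributions using conditional samples. \emph{SIAM Journal on Computing}, 44(3).
\bibitem[Chakraborty et al.(2016)]{chakraborty} Chakraborty, S.; Fischer, E.; Goldhirsh, Y.; and Matsliah, A. 2016. On the power of conditional samples in distribution testing. \emph{SIAM Journal on Computing}, 45(4).
\bibitem[Chen(1992)]{chen} Chen, P. C. 1992. Heuristic sampling: A method for predicting the performance of tree searching programs. \emph{SIAM Journal on Computing}, 21(2).
\bibitem[Epstein et al.(2025)]{epstein} Epstein, E. L.; Winnicki, J.; Sornwanee, T.; and Dwaraknath, R. 2025. LLMs are overconfident: Evaluating confidence interval calibration with FermiEval. arXiv:2510.26995.
\bibitem[Guyader et al.(2011)]{guyader} Guyader, A.; Hengartner, N.; and Matzner-L{\o}ber, E. 2011. Simulation and estimation of extreme quantiles and extreme probabilities. \emph{Applied Mathematics and Optimization}, 64.
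\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.
\bibitem[Knuth(1975)]{knuth} Knuth, D. E. 1975. Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29.
\bibitem[Piskorz et al.(2026)]{piskorz} Piskorz, J.; Kobalczyk, K.; and van der Schaar, M. 2026. Eliciting numerical predictive distributions of LLMs without autoregression. arXiv:2603.02913.
\bibitem[Raiffa(1968)]{raiffa} Raiffa, H. 1968. \emph{Decision Analysis}. Addison-Wesley.
\bibitem[Rohatgi et al.(2025)]{rohatgi} Rohatgi, D.; et al. 2025. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149.
\bibitem[Romano et al.(2019)]{romano} Romano, Y.; Patterson, E.; and Cand\`es, E. 2019. Conformalized quantile regression. In \emph{NeurIPS}.
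\bibitem[Savage(1954)]{savage} Savage, L. J. 1954. \emph{The Foundations of Statistics}. Wiley.
\bibitem[Sinclair and Jerrum(1989)]{sinclair} Sinclair, A.; and Jerrum, M. 1989. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 82.
\bibitem[Winkler(1972)]{winkler} Winkler, R. L. 1972. A decision-theoretic approach to interval estimation. \emph{Journal of the American Statistical Association}, 67.
\end{thebibliography}

\appendix
\section{Proofs and additional theory}

\subsection{Proof of Theorem~\ref{main}}
Let $S_j$ be the total mass of the cells in $\cS_j$. Put $Z_j=w_jS_j$ and $W_j=w_j|\cS_j|$, so that $Z_0=W_0=1$.

\begin{lemma}
\label{cells}
After the refinement in round $j$, every cell has mass in $[\gamma p_j/K,\,Kp_j]$, so any two cell masses differ by a factor of at most $R$. Each cell of $\cS_{j-1}$ produces at most $R/\gamma$ cells, and $W_{j-1}\le W_j\le(R/\gamma)W_{j-1}$.
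\end{lemma}
\begin{proof}
The mass bounds hold for $\cS_0$. Assume them for $\cS_{j-1}$. Every piece arising in round $j$ is either an old cell or a part of a heavy piece. In both cases its mass is at least $\gamma p_j/K$. An old cell has mass at most $Kp_{j-1}\le Kp_j/\gamma$, so it is split into at most $K^2/\gamma^2=R/\gamma$ pieces, and the refinement stops. The final pieces are light, so their masses are at most $Kp_j$. Finally, $W_j=w_{j-1}k_j$ whether or not thinning occurs.
\end{proof}

\begin{lemma}
\label{reference}
With probability at least $1-\delta$, we have $e^{-2\eta}\le Z_j\le e^{\eta}$ for all $j\le n$.
\end{lemma}
\begin{proof}
We use the following result of \citet{hoeffding}, which is his Theorem~4 combined with his bound on moment generating functions. If $\bar X$ is the mean of $M$ draws without replacement from a finite population in $[0,R]$ with mean $\mu$, then $\E e^{\lambda(\bar X-\mu)}\le e^{\lambda^2R^2/(8M)}$ for all real $\lambda$.

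Let $\Delta_j=Z_j/Z_{j-1}-1$. Let $\E_j$ denote expectation given everything before the thinning in round $j$. Refinement preserves mass, so $\Delta_j=0$ if there is no thinning. Otherwise divide the $k_j$ cell masses by their average. By Lemma~\ref{cells}, this population lies in $[0,R]$ and has mean $1$, and $1+\Delta_j$ is the mean of $M$ draws from it without replacement. With $s^2=R^2/(4M)$, we obtain
\[
\E_je^{\lambda\Delta_j}\le e^{\lambda^2s^2/2}.
\]
The maximal inequality for the corresponding exponential supermartingales gives
\[
\Pr\Big\{\max_{j\le n}\Big|\sum_{i\le j}\Delta_i\Big|>\eta\Big\}\le2e^{-\eta^2/(2ns^2)}\le2(\delta/3)^2 .
\]
For an independent standard normal $g$, we also have
$\E_je^{\Delta_j^2/(4s^2)}=\E_je^{g\Delta_j/(\sqrt2s)}\le\E e^{g^2/4}=\sqrt2$. Therefore
\[
\Pr\Big\{\sum_{j\le n}\Delta_j^2>\eta\Big\}\le2^{n/2}e^{-\eta M/R^2}\le2^{n/2}(\delta/3)^{10n}\le\delta/3 .
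\]
Outside these two events, $|\Delta_j|\le\sqrt\eta<1/2$, so $\Delta_j-\Delta_j^2\le\log(1+\Delta_j)\le\Delta_j$. Summing proves the claim.
\end{proof}

\begin{lemma}
\label{test}
On the event of Lemma~\ref{reference}, no test gives up, and every test of an interval $T$ at a level $a\in[\alpha,\eps/2]$ satisfies
\[
\text{small}\ \Rightarrow\ F(T)\le e^{\eta}Ka,\qquad
\text{large}\ \Rightarrow\ F(T)\ge e^{-9\eta}a/K .
\]
\end{lemma}
\begin{proof}
We have $W_0=1\le\eps/(2a)$. Since $Z_n\le W_nKp_n\le W_n\alpha$, we also have $W_n\ge e^{-2\eta}/\alpha>\eps/(2a)$. So the test selects an index $j<n$. Whenever $j<n$, Lemma~\ref{cells} gives $W_j>\gamma\eps/(2Ra)$, and hence
\begin{equation}
\label{tiles}
N-1<\frac1{w_ja}=\frac{|\cS_j|}{W_ja}\le\frac{R\,|\cS_j|}{\gamma\eta}.
\end{equation}

Every tile was judged heavy. If $N$ tiles are found, then $NF(T)/K\le S_j$, because the tiles are disjoint. Thus $F(T)\le KZ_ja\le e^\eta Ka$.

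Suppose instead that the cells run out. They are then covered by at most $N-1$ tiles and at most $|\cS_j|$ light leftovers. A tile consists of an empty or light interval $(u,x]$ and a remainder $(x,x']$. The remainder results from $r$ cuts inside one cell, and a cell has mass at most $RS_j/|\cS_j|$. Since $(1-\gamma)^r\le\gamma\eta^2/R^2$, inequality \eqref{tiles} bounds the total mass of the remainders by $\eta S_j$. Hence
\[
(1-\eta)S_j\le(N-1+|\cS_j|)\,KF(T).
\]
Multiplying by $w_j$ gives
\[
(1-\eta)Z_j\le(1/a+W_j)\,KF(T)\le(1+5\eta)\,KF(T)/a .
\]
The claim follows from $1-\eta\ge e^{-2\eta}$, $Z_j\ge e^{-2\eta}$ and $1+5\eta\le e^{5\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Work on the event of Lemma~\ref{reference}. The conclusions of Lemma~\ref{test} also hold for the untested points $t_0$ and $t_n$, because $p_0=1$ and $p_n\le\alpha$. At the end of the search, $u$ is large, $v\le t_{i+1}$ is small, and
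\[
F((u,v])\le(1-\gamma)^rp_i\le\gamma\eta p_i\le\eta p_{i+1}\le\eta\bar F(v).
\]
It follows that
\[
e^{-10\eta}\alpha/K\le\frac{\bar F(u)}{1+\eta}\le\bar F(v)\le e^\eta K\alpha .
\]
The factor $K$ in the conclusions of Lemma~\ref{test} comes only from applying \eqref{verdict} to the comparisons made inside the test. For a $K'$-balanced model it can therefore be replaced by $K'$.

The following count holds on every run. The ladder takes $n$ queries. Refining a cell into $k$ pieces takes $k-1$ cuts and $2k-1$ comparisons, so all refinements take at most $3nMR/\gamma$ queries. A test takes at most $M+N(2r+1)$ queries, where $N\le1+RM/(\gamma\eta)$ by \eqref{tiles}. There are at most $\lceil\log_2n\rceil+r$ tests. Substituting the parameters gives the stated form of $Q$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{ratio} and~\ref{random}}

\begin{proof}[Proof of Corollary~\ref{ratio}]
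Build the reference sets once. Take a geometric grid $\alpha=a_0\le\dots\le a_m=\eps/2$ with ratio at most $e^\eps$ and $m=\lceil\eps^{-1}\log(1/\alpha)\rceil$. Declare $T$ large at $a_0$ and small at $a_m$. By hypothesis, these declarations satisfy the conclusions of Lemma~\ref{test}. Binary search over levels finds $i$ such that $T$ is large at $a_i$ and small at $a_{i+1}$. Take $b_-=e^{-\eps}a_i/K$ and $b_+=e^\eps Ka_{i+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{random}]
(a) Repeat each hint an odd number $k\ge\log(2Q/\delta)/(2\rho^2)$ of times and use the median reply. Give up if an operation is undefined or more than $Q$ hints are needed. The replies that violate a given inequality in \eqref{balanced} form a half-line, possibly empty. So the median violates it only if most of the $k$ replies do. By the Azuma--Hoeffding inequality, this has conditional probability at most $e^{-2k\rho^2}$. Couple the run with one in which every unbalanced median is replaced by an exact conditional median. Theorem~\ref{main} applies to the second run, and the two runs differ with probability at most $2Qe^{-2k\rho^2}\le\delta$.

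(b) The rank of a reply is $(1-\beta_A)V+\beta_A/2$, with $V$ uniform on $[0,1]$. It lies between $V$ and $1/2$. So for $\gamma<1/2$ it falls below $\gamma$, and likewise above $1-\gamma$, with probability at most $\gamma$. Apply (a) with $K=e^\eps$ and $\rho=\frac12-\frac1{K+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{queries}}
Notation introduced in this subsection is local to it. Put $\sigma=\min\{1/4,(\log K)/60\}$, and let $\phi$ be the probability density proportional to $(\sigma^2-t^2)_+^4$. The constants $c_1,c_2$ depend only on $\sigma$.

\paragraph{A random belief.}
Index the infinite binary tree by words $v$, with root $\varnothing$. Draw $y_\varnothing$ and all $s_v,\xi_v$ independently from $\phi$, and draw independent fair bits $b_v$. For $\theta\in[1,1+\sigma]$, define the remaining $y_v$ recursively by
\[
y_{v0}-y_{v1}=s_v,\qquad e^{\theta y_{v0}}+e^{\theta y_{v1}}=e^{\theta y_v}.
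\]
Node $v$ has \emph{mass} $m_v=e^{\theta(y_v-y_\varnothing)}$ and \emph{signal} $z_v=y_v+\xi_v$. The masses of two siblings add up to that of their parent. Since $|\theta s_v|<\log(3/2)$, each receives a share in $[0.4,0.6]$.

Let $J_\varnothing=[0,1]$. The bit $b_v$ selects the left or right half of $J_v$, and the two halves of the selected half are the closed intervals $J_{v0}$ and $J_{v1}$. The masses define a measure on infinite paths. Let $F$ be its image on $[0,1]$. It is continuous, since $m_v\le0.6^{|v|}$ and each point corresponds to at most two paths. Consequently $F(J_v)=m_v$.

An \emph{explorer} initially knows only $z_\varnothing$. It may \emph{open} any node whose signal it knows. Opening $v$ reveals $b_v$, $z_{v0}$ and $z_{v1}$. We show that an explorer can act as a balanced model with few openings, and that few openings say little about $\theta$.

\paragraph{Perceived mass.}
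Consider a finite rooted subtree in which every node has zero or two children. It \emph{resolves} a set $B$ if the interior of each leaf interval is contained in $B$ or disjoint from $B$. In the first case we say that the leaf is \emph{in} $B$. Let $\cD(B)$ be the set of maximal nodes all of whose leaves are in $B$, and define
\[
\lambda(B)=\sum_{v\in\cD(B)}e^{z_v}.
\]

\begin{lemma}
\label{perceived}
If $B$ is a resolved union of at most two intervals and $F(B)>0$, then
\[
\big|\log\lambda(B)-y_\varnothing-\theta^{-1}\log F(B)\big|\le10\sigma .
\]
\end{lemma}
\begin{proof}
For $v\in\cD(B)$, put $\pi_v=m_v/F(B)$. These numbers sum to $1$. We have $e^{z_v}=e^{y_\varnothing+\xi_v}m_v^{1/\theta}$ and $|\xi_v|\le\sigma$, so it suffices to show that $1\le\sum_v\pi_v^{1/\theta}\le e^{9\sigma}$. The lower bound holds because $\theta\ge1$. The upper bound is trivial if $\cD(B)=\{\varnothing\}$, so assume otherwise.

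The leaves in $B$ form at most two runs of consecutive leaves, bordered by at most four other leaves. By maximality, the parent of each $v\in\cD(B)$ is an ancestor of a bordering leaf. Assign $v$ to one such leaf. Nodes assigned to the same leaf hang off the path to that leaf, at distinct depths. If $v'$ hangs below $v$, and $p$ is the parent of $v$, then $m_{v'}\le0.36\,m_p\le0.9\,m_v$. Hence
\[
\sum_v\pi_v^{1/2}\le\frac4{1-\sqrt{0.9}}<78 .
\]
Let $\kappa=1-1/\theta\le\sigma$. Since $2\kappa\le1$, Jensen's inequality gives
\[
\sum_v\pi_v^{1/\theta}=\sum_v\pi_v\big(\pi_v^{-1/2}\big)^{2\kappa}\le78^{2\kappa}\le e^{9\sigma}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{simulate}
An explorer that does not know $\theta$ can give a $K$-balanced reply to every hint, with at most $c_1$ new openings per hint in conditional expectation. Given the tree variables, the reply depends only on the hint.
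\end{lemma}
\begin{proof}
Given $A$, grow a subtree from the root, reusing earlier openings at no cost. Expand a leaf whenever its interval has an endpoint of $A$ in its interior. Each new opening reveals a fresh fair bit, and so ends the descent for that endpoint with conditional probability at least $1/2$. The same bits place any fixed endpoint outside the support after finitely many steps almost surely. We thus resolve $A$ with at most eight new openings in expectation. (On hints with an infinite descent, which are asked with probability zero, define the reply to be an exact median.) If no leaf is in $A$, then $F(A)=0$ and any reply is balanced.

Otherwise fix $h$ with $0.6^h\le\sigma$. Expand the subtree fully to at least $h$ levels below each $v\in\cD(A)$ with $e^{z_v}/\lambda(A)>\sigma e^{-11\sigma}$. This costs at most $2^he^{11\sigma}/\sigma$ openings. By Lemma~\ref{perceived}, each $v\in\cD(A)$ satisfies
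\[
\frac{m_v}{F(A)}\le\Big(\frac{m_v}{F(A)}\Big)^{1/\theta}\le e^{11\sigma}\frac{e^{z_v}}{\lambda(A)} .
\]
So every leaf in $A$ now has mass at most $\sigma F(A)$.

The candidate replies are the right endpoints $x$ of the leaves in $A$, except the last. For each candidate, $A_x^-$ and $A_x^+$ are resolved and have positive mass. Put
\[
o(x)=\log\frac{F(A_x^-)}{F(A_x^+)},\qquad \hat o(x)=\log\frac{\lambda(A_x^-)}{\lambda(A_x^+)} .
\]
Reply with the leftmost candidate that minimizes $|\hat o|$. Lemma~\ref{perceived} gives $|\hat o-o/\theta|\le20\sigma$. Some candidate has conditional rank within $\sigma$ of $1/2$, and hence $|o|\le5\sigma$ and $|\hat o|\le25\sigma$. The chosen reply therefore has $|o|\le45\sigma\theta\le60\sigma\le\log K$.
\end{proof}

\paragraph{Information about the exponent.}

\begin{lemma}
\label{information}
Let $0\le\Delta\le\sigma$. For any adaptive randomized explorer that makes at most $k\ge1$ openings, the laws of its transcript under $\theta=1$ and $\theta=1+\Delta$ are within total variation distance $c_2\Delta\sqrt k$.
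\end{lemma}
\begin{proof}
Add openings so that there are exactly $k$. Condition on the explorer's coins and on all the bits $b_v$. These are independent of the other tree variables, and their law does not depend on $\theta$. The transcript is now the vector $z\in\R^{2k+1}$ of signals in the order revealed. It determines the explored tree, which has $k$ internal nodes and $k+1$ leaves.

\emph{Step 1: a change of variables.}
List $y_\varnothing$, $\xi_\varnothing$, and then $(s_v,\xi_{v0},\xi_{v1})$ for the opened nodes $v$ in order. Call this list $\zeta_1,\dots,\zeta_{3k+2}$. Each node is chosen using only earlier entries, so the entries are independent with density $\phi$. By sequential conditioning, the joint density of $y_\varnothing$, the $k$ listed values $s_v$, and $z$ is
\[
\phi(y_\varnothing)\prod_{v\text{ internal}}\phi(s_v)\prod_v\phi(z_v-y_v).
\]
Fix $z$, and hence the tree. Replace $(y_\varnothing,(s_v))$ by the vector $x\in\R^{k+1}$ of values $y_\ell$ at the leaves, listed from left to right. Each map $(y_{v0},y_{v1})\mapsto(y_v,s_v)$ is a bijection of $\R^2$ with Jacobian matrix
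$\left(\begin{smallmatrix}\pi&1-\pi\\1&-1\end{smallmatrix}\right)$, where $\pi=m_{v0}/m_v$. The determinant is $-1$, so the substitution preserves volume. Thus $(x,z)$ has density
\[
f_\theta(x,z)=\prod_{i=1}^{3k+2}\phi(\zeta_i).
\]
Here the $\zeta_i$ are the quantities $y_\varnothing$, $y_{v0}-y_{v1}$ and $z_v-y_v$, regarded as functions of $(\theta,x,z)$ through
\[
y_v=\frac1\theta\log\sum_{\text{leaves }\ell\text{ below }v}e^{\theta x_\ell}.
\]

Dots denote derivatives in $\theta$ at fixed $(x,z)$. There are finitely many possible trees, and $\phi$ is $C^3$ with compact support. So $f$, $\dot f$ and $\ddot f$ are bounded and supported in a fixed bounded set. Both derivatives vanish wherever $f$ does. We may therefore differentiate $\int f_\theta=1$ twice under the integral. With $V=-\log\phi$, this gives
\begin{equation}
\label{fisher}
\mathcal I(\theta):=\E\big[(\dot f/f)^2\big]=\E\big[-\partial_\theta^2\log f\big]
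=\E\sum_i\Big(V''(\zeta_i)\dot\zeta_i^2+V'(\zeta_i)\ddot\zeta_i\Big).
\end{equation}

\emph{Step 2: the sensitivity of one node.}
Choose a leaf $\ell$ below $v$ with probability $m_\ell/m_v$, and write $\E_v$ for expectation over this choice. Let $X=-\log(m_\ell/m_v)$, and let $D$ be the depth of $\ell$ below $v$. Differentiation gives
\[
\dot y_v=-\frac{\E_vX}{\theta^2},\qquad
\ddot y_v=\frac{\mathrm{Var}_vX+2\,\E_vX}{\theta^3}.
\]
Where $f>0$, every share is at least $0.4>1/e$, so $0\le X\le D$. Put $d_v=\E_vD^2$. Since $D$ is an integer, we obtain $\dot y_v^2\le d_v$ and $|\ddot y_v|\le3d_v$.

\emph{Step 3: summing over an arbitrary tree.}
For functions $g$ on the explored nodes, define
\[
(Pg)(v)=\frac{m_{v0}\,g(v0)+m_{v1}\,g(v1)}{m_v}
\]
at internal nodes, and $Pg=0$ at leaves. Each node has at most one parent. By Cauchy--Schwarz, the norm of $P$ on $\ell^2$ with counting measure is therefore at most $\sqrt{0.6^2+0.4^2}<3/4$. Let $\chi$ be the indicator of the internal nodes. Starting from $v$, the probability that $D>j$ is $(P^j\chi)(v)$. Hence
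\[
d=\sum_{j\ge0}(2j+1)P^j\chi,\qquad
\|d\|_2\le\sum_{j\ge0}(2j+1)(3/4)^j\sqrt k=28\sqrt k .
\]
This bound holds for every tree that the explorer can produce.

Let $e_i$ be the sum of $d_v$ over the one or two nodes whose value $y_v$ appears in $\zeta_i$. By Step 2, $\dot\zeta_i^2\le3e_i$ and $|\ddot\zeta_i|\le3e_i$. Each node appears in two of the $\zeta_i$, so $\|e\|_2\le2\|d\|_2\le56\sqrt k$. The constant $H=\int(|V'|+|V''|)^2\phi$ is finite, because $\phi$ vanishes to fourth order at $\pm\sigma$. Applying Cauchy--Schwarz and Jensen's inequality to \eqref{fisher} gives
\[
\mathcal I(\theta)\le168\sqrt k\,\sqrt{(3k+2)H}\le c_2^2k .
\]
Finally,
\[
\int|f_{1+\Delta}-f_1|\le\int_1^{1+\Delta}\sqrt{\mathcal I(\theta)}\,d\theta\le c_2\Delta\sqrt k .
\]
Discarding $x$ and averaging over the conditioning cannot increase this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{queries}]
Put $B=\log C+3$ and $\Delta=3B/\log(1/\alpha)$. Note that $B\le5\log(2C)$. If $\Delta>\sigma$, the claim holds for a small enough $c$, so assume $\Delta\le\sigma$.

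An explorer runs the procedure against the model of Lemma~\ref{simulate}. It then resolves the output $U$ and computes $\Lambda=\log\lambda((U,\infty))$. Taking $c_1\ge2$, this needs at most $c_1(q+1)$ openings in expectation. Under each $\theta$ the model is $K$-balanced for $F$, so $U$ is $C$-accurate with probability at least $2/3$. In that case Lemma~\ref{perceived} gives
\[
\big|\Lambda-\theta^{-1}\log\alpha\big|\le\log C+11\sigma\le B .
\]
These ranges for $\theta=1$ and $\theta=1+\Delta$ are disjoint, since their centers differ by $3B/(1+\Delta)>2B$.

Let $k=\lceil6c_1(q+1)\rceil$. Consider the event that the explorer finishes within $k$ openings and finds $|\Lambda-\log\alpha|\le B$. By Markov's inequality, it has probability at least $2/3-1/6$ when $\theta=1$. It has probability at most $1/3$ when $\theta=1+\Delta$. Lemma~\ref{information} now gives $c_2\Delta\sqrt k\ge1/6$, which proves the theorem.
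\end{proof}

\subsection{Proofs of Theorems~\ref{factor}, \ref{single} and~\ref{deterministic}}
If one model is $K$-balanced for two beliefs, then the output of a procedure has the same law under both. A procedure can then achieve factor $C$ only if some threshold is $C$-accurate for both beliefs.

\begin{proof}[Proof of Theorem~\ref{factor}]
Let the model return exact conditional medians of $\mathrm{Unif}[0,1]$. Put $s=\sqrt\alpha$. Let $F_\pm$ have density proportional to $1$ on $[0,1-s]$ and to $K^{\pm1}$ on $(1-s,1]$. Each density varies by a factor $K$, so the model is $K$-balanced for both beliefs. For small $\alpha$ we have $\bar F_-(1-s)\ge s/K>C\alpha$. A threshold $U$ that is $C$-accurate for $F_-$ thus lies in $(1-s,1)$, where
\[
\frac{\bar F_+(U)}{\bar F_-(U)}=K^2\,\frac{1-s+s/K}{1-s+Ks}.
\]
For small $\alpha$ this ratio exceeds $C^2$, so $U$ is not $C$-accurate for $F_+$.
\end{proof}

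\begin{proof}[Proof of Theorem~\ref{single}]
On $[0,1]$, let $\bar F(u)=1-u$ and $\bar G(u)=(1-u)^\theta$. Let the model return the midpoint of $A\cap[0,1]$, which is an exact median for $F$. In the coordinate $z=1-u$, write this intersection as $[a,a+h]$. Under $G$, the conditional density of $t=z-a\in[0,h]$ is proportional to $(a+t)^{\theta-1}$. It is increasing, so the mass of $[0,h/2]$ is at most $1/2$. Its ratio to $t^{\theta-1}$ is nonincreasing, so that mass is at least $2^{-\theta}=1/(K+1)$. Hence the model is also $K$-balanced for $G$.

If $U=1-z$ is $C$-accurate for both beliefs, then $\alpha/C\le z^\theta\le(C\alpha)^\theta$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{deterministic}]
Run the procedure against exact conditional medians of $\mathrm{Unif}[0,1]$, and let $U$ be its output. The endpoints of the hints, the replies and $U$ divide $[0,1]$ into at most $5q+2$ gaps. Put $m=5q+2K$ and $\tau=\log K/\log m\in(0,1)$. Let $G$ be uniform within each gap, and give a gap of length $\ell_g$ mass proportional to $\ell_g^{1-\tau}$. For any union of gaps of total length $\ell$, subadditivity and concavity give
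\[
\ell^{1-\tau}\le\sum_g\ell_g^{1-\tau}\le m^\tau\ell^{1-\tau}=K\ell^{1-\tau}.
\]
Each reply divides its hint, within $[0,1]$, into two unions of gaps of equal length. Every reply in the run is therefore $K$-balanced for $G$. Answer all other hints by exact medians of $G$. Against this model the procedure again outputs $U$, so $U$ is $C$-accurate for both beliefs. The normalizing constant of $G$ is at most $K$, and hence
\[
C\alpha\ge\bar G(U)\ge\frac{(\alpha/C)^{1-\tau}}K\ge\frac{\alpha^{1-\tau}}{CK}.
\]
Thus $\tau\log(1/\alpha)\le\log(KC^2)$, which is the stated bound on $m$.
\end{proof}

\subsection{Cost Without Hints}
\begin{proposition}
\label{nohints}
Let $\beta\in(0,1)$ and $2C\alpha<1$. Suppose that an estimator sees $q$ entire tunnels $F_{I,I+\beta}$, with independent $I\sim\mathrm{Unif}[0,1-\beta]$. If it is $C$-accurate with probability at least $2/3$ for every continuous $F$, then $q\ge(1-\beta)/(6C\alpha)$.
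\end{proposition}
\begin{proof}
Put $s=2C\alpha$, and consider $(1-s)\,\mathrm{Unif}[0,1]+s\,\mathrm{Unif}[i,i+1]$ for $i=2$ and $i=4$. An accurate threshold must lie in $(i,i+1)$, so the two laws of the observations must be at total variation distance at least $1/3$. The two tunnels coincide unless $I+\beta>1-s$, which has probability at most $s/(1-\beta)$. Hence $qs/(1-\beta)\ge1/3$.
\end{proof}

\section{Scoring Rule}

\begin{proof}[Proof of Corollary~\ref{intervals}]
Apply Theorem~\ref{main} at level $\alpha/(2e^\eps K)$, with failure probability $\delta/2$, to the upper tail. Do the same for the lower tail by reflection. With probability at least $1-\delta$, both tail masses lie in $[a/C,a]$, where $a=\alpha/2$. This proves the coverage bounds.

Let $m$ be a median of $F$, and define
\[
h_b(u)=u-m+\frac1b\,\E(Y-u)_+ .
\]
This function is convex, with derivative $1-\bar F(u)/b$, so it is minimized wherever $\bar F(u)=b$. Take $b=\bar F(\hat U)\in[a/C,a]$, and let $U^*$ minimize $h_a$. Since $a<1/2$, we have $U^*\ge m$, and therefore
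\[
h_a(\hat U)\le h_b(\hat U)\le h_b(U^*)\le C\,h_a(U^*).
\]
The same argument applies to $m-L+\frac1a\E(L-Y)_+$. The score $\mathrm{WS}_\alpha(L,U)$ is the sum of these two functions, and their minimizers satisfy $L^*\le m\le U^*$. Adding the two bounds completes the proof.
\end{proof}

\end{document}
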